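\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\xh}{\hat{x}}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\title{A Penalty Function for Convex Deconvolution\\ up to the Information-Theoretic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a penalty function that keeps sparse deconvolution convex and attains the information-theoretic threshold for exact recovery. Suppose a filter passes a fraction $\delta$ of the frequencies, in an arbitrary finite union of intervals, and removes the rest. Suppose the input has a Bernoulli or Markov support of density $p$ and independent amplitudes with bounded densities and first moments. If $p<\delta$, a semidefinite program of polynomial size recovers the input exactly with high probability, and amplifies noise at most polynomially. If $p>\delta$, every method fails. In comparison, uniqueness for all amplitudes ends at $p=\delta/2$, and $\ell_1$ minimization fails on Bernoulli--Gaussian inputs at every $p>0$. For a low-pass filter and any support with at most $k$ non-zeros in each group of $n$, recovery holds as soon as $k/n<\delta$. The noise amplification for length $N$ is then $\exp(O(\sqrt{\log N}))$, and we show that no method improves the order of this exponent when $\delta<\min(2k/n,1)$. The penalty extends the pairwise product term of Bayram and Bulek to non-invertible filters.
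\end{abstract}

\section{Introduction}

Sparsity is the usual remedy for the information lost in a convolution. If a filter passes a fraction $\delta$ of the frequencies, a signal of length $N$ is seen through about $\delta N$ numbers, and one may hope to recover it whenever it has fewer non-zeros than that. In this paper, we show that typical spike trains can indeed be recovered up to this limit, in polynomial time, by minimizing a convex function.

A standard example arises in exploration seismology, where a reflectivity sequence, modelled as a random spike train, is observed through a band-pass wavelet. Motivated in part by this problem, Bayram and Bulek \cite{BB} split a signal into groups $G$ and proposed the penalty
\begin{equation}\label{eqn:swag}
\mathbf{P}_\gamma(u)=\gamma\sum_{G}\ \sum_{i,j\in G,\ i<j}|u_i\,u_j|+\|u\|_1 .
\end{equation}
The products vanish if each group holds at most one non-zero, so they discourage crowding without shrinking isolated spikes. Moreover, denoising with $\lambda\mathbf{P}_\gamma$ is a convex problem for $\lambda\gamma\le1$. For a non-invertible filter, however, convexity is given up in \cite{BB}, and the evidence for recovery is numerical. Two questions remain. Can a penalty of this kind preserve convexity under a non-invertible filter? If so, how dense a spike train can it recover?

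To answer them, consider observations $y=Hx+w$, where $H$ is a circular convolution and $w$ is arbitrary noise. We replace the products in \eqref{eqn:swag} by a function $Q$, which depends on $H$ and on a list of supports allowed in each window of $L$ samples, and we minimize
\begin{equation}\label{eqn:D}
D(u)=\frac12\|y-Hu\|_2^2+Q(u).
\end{equation}
The cost $D$ is convex for every $H$, and $Q$ reduces to the products in \eqref{eqn:swag} for $H=I$ and one non-zero per group. Our main results, which hold with high probability for independent continuous amplitudes, are the following.
\begin{itemize}
\item For any pass-band made of finitely many intervals, and a Bernoulli or Markov support of density $p<\delta$, every minimizer satisfies $\|\xh-x\|_2\le N^{C}\|w\|_2$. The windows have length $O(\log N)$, and the program has polynomial size. For $p>\delta$, exact recovery is impossible (Thm.~\ref{thm:main}).
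\item For a low-pass filter and any support with at most $k<\delta n$ non-zeros in each group of $n$, windows of length $O(\sqrt{\log N})$ suffice. The mean absolute error is at most a constant times the root mean square noise. The $\ell_2$ amplification is at most $\exp(C\sqrt{\log N})$, which is optimal up to $C$ for $\delta<\min(2k/n,1)$ (Thm.~\ref{thm:groups} and Prop.~\ref{prop:lower}).
\end{itemize}

The proofs rest on a dichotomy inside one window. A competing signal that misses few of the true spikes is exposed by interpolation, which tolerates a small proportion of extra points. A competitor that misses many must satisfy of order $L$ linear relations among the true amplitudes, each to precision $e^{-cL}$. This has probability $e^{-c'L^2}$, whereas there are only $2^L$ competing supports. Both cases lead to the same quadratic inequality, and $Q$ is built so that such inequalities can be added over the windows.

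\subsection*{Related Work}

The penalty \eqref{eqn:swag} was extended to overlapping groups in \cite{Bay,SG}. Non-convex penalties that preserve the convexity of a deconvolution cost were developed in \cite{SB14,SB16,Sel}. In contrast to $Q$, the generalized minimax-concave (GMC) penalty of \cite{Sel} ranks the solutions of $Hu=y$ exactly as the $\ell_1$ norm does. The construction of $Q$ follows known lines. It uses locally consistent moments, as in \cite{SA,WKKM}, and relaxations of this type were interpreted as non-convex penalties in \cite{DCL,AG}. What we add is that short windows make the relaxation exact up to the information-theoretic limit.

Another line of work concerns separated spikes with arbitrary amplitudes. For a low-pass filter with cut-off $f_c=\delta/2$, total variation minimization succeeds at separation $1.26/f_c$ \cite{CFG,FG}, hence at densities up to $\delta/2.52$. Gaussian and Ricker kernels are treated in \cite{BFG}. The sharp separation for stable recovery is $1/f_c$ \cite{Moi}, and the corresponding density on a grid is $\delta/2$ \cite{Don}. The guarantees in \cite{CFG,FG,BFG,Moi} allow spikes off the grid, which ours do not. On the grid, and for typical amplitudes, we reach any separation above $0.5/f_c$.

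It is known that the factor of two can disappear when almost all signals, rather than all, are to be recovered \cite{FB,WV}. Efficient schemes at this limit use matrices designed for the purpose, by spatial coupling \cite{DJM} or polarization \cite{Yuan}, with decoders matched to the amplitude distribution. In deconvolution, the matrix is given. When the pass-band is one interval, its null space is a Reed--Solomon code, so list decoding \cite{GS} applies to exact data, up to density $1-\sqrt{1-\delta}$ (see \cite{PH} for this connection). Reed--Solomon codes over large prime fields have recently been list decoded up to capacity \cite{BCPZZ,Jer}. Insofar as these algebraic methods transfer to real signals, they use exact data and consecutive frequencies. To our knowledge, no polynomial-time method was known to deconvolve at all densities below $\delta$ either with a noise guarantee or for a general pass-band.

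\subsection*{Notation and Preliminaries}

We identify vectors in $\R^N$ with $N$-periodic sequences. A \emph{window} is a set of $L\le N/2$ cyclically consecutive indices, which we also regard as an interval of $\Z$. We write $\kappa_t=(1+|t|)^{-2}$, and note that $\sum_{t\in\Z}\kappa_t<3$ and $\kappa_s\kappa_t\le\kappa_{s+t}$.

A \emph{band} is a closed set $\Omega=-\Omega$ of frequencies in $\R/\Z$, with measure $|\Omega|>0$. We set $\Omega_\beta=\Omega+[-\beta,\beta]$. The orthogonal projection of $\R^N$ onto the DFT frequencies in $\Omega$ is $\Pi_\Omega$. The space $\PW(\Omega)$ consists of the real sequences in $\ell_2(\Z)$ whose Fourier transform vanishes outside $\Omega$. If $f\in\PW(\Omega)$ is summable, its transform is continuous, and so
\begin{equation}\label{eqn:inband}
\sum_{t\in\Z}f(t)\,z_t=\sum_{t\in\Z}f(t)\,(\Pi_\Omega z)_t\qquad\text{for all }z\in\R^N .
\end{equation}

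Let $\chi_t$ be the projection onto $\PW(\Omega)$ of the unit impulse at $t$. Thus $f(t)=\langle f,\chi_t\rangle$ on $\PW(\Omega)$, and $\|\chi_t\|_2^2=|\Omega|$. Let $d_\Omega(a,T)$ be the distance from $\chi_a$ to the closed span of $\{\chi_t:t\in T\}$. Then $1/d_\Omega(a,T)$ is the least norm of an $f\in\PW(\Omega)$ with $f(a)=1$ and $f=0$ on $T$. For finite $T\subset\Z$, define
\begin{equation}
A_\Omega(T)=\max_{a\in T}\frac{1}{d_\Omega(a,T\setminus\{a\})},\qquad A_\Omega(\emptyset)=|\Omega|^{-1/2}.
\end{equation}
This quantity is shift invariant and does not decrease when $T$ grows. Its square is the largest diagonal entry of the inverse Gram matrix of $\{\chi_t\}_{t\in T}$. In words, $A_\Omega(T)$ is the noise gain of least squares when the support is known to be $T$.

\subsection*{Outline}

Section~\ref{sec:penalty} defines the penalty and proves a general recovery theorem. We apply it to random spike trains in Section~\ref{sec:random}, and to signals that are sparse within groups in Section~\ref{sec:groups}. Section~\ref{sec:conc} contains closing remarks.

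\section{A Weakly Convex Penalty Adapted to the Filter}\label{sec:penalty}

We first explain the construction on $\R^2$, where it has a closed form, and then pass to $\R^N$. After that, we build the test vectors used in the analysis and bound the growth of the cost.

\subsection{The Penalty on $\R^2$}

Let $H$ have non-zero columns $h_1,h_2$. Consider the random vectors $U$ that have mean $u$ and always lie on a coordinate axis. By the Cauchy--Schwarz inequality, the least value of $\E\|HU\|_2^2$ is $(\|h_1\|_2|u_1|+\|h_2\|_2|u_2|)^2$, which is convex in $u$. Subtracting $\|Hu\|_2^2$, we find
\begin{equation}
\frac12\min_U\E\|H(U-u)\|_2^2=\|h_1\|_2\|h_2\|_2\,|u_1u_2|-\langle h_1,h_2\rangle\,u_1u_2 .
\end{equation}
For $H=I$, this is the product in \eqref{eqn:swag}. The product is therefore a minimal variance. If we measure that variance at the output of the filter, the cost is convex whether or not $H$ is invertible.

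\subsection{The Penalty on $\R^N$}

A \emph{model} is a family $\M$ of subsets of $\{1,\ldots,N\}$ that contains the singletons and is closed under taking subsets. Its members, and the signals supported on them, are called \emph{admissible}. A signal $u$ is \emph{admissible on $W$} if $W\cap\supp u\in\M$. Distributions on all admissible signals are too large to handle, so we constrain the first two moments one window at a time.

\begin{defn}
A pair $(u,X)\in\R^N\times\R^{N\times N}$ is \emph{consistent} if
\begin{equation}\label{eqn:sdp}
Z=\begin{bmatrix}1&u^T\\u&X\end{bmatrix}\succeq0,\qquad Z[W]=\sum_{T\in\M,\ T\subset W}Z_{W,T}\quad\text{for every window }W .
\end{equation}
Here $Z[W]$ is the principal submatrix on the leading index and the indices in $W$, and each $Z_{W,T}$ is some positive semidefinite matrix whose rows in $W\setminus T$ are zero. The penalty is
\begin{equation}\label{eqn:Q}
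Q(u)=\frac12\inf\Bigl\{\tr\bigl(H(X-uu^T)H^T\bigr):(u,X)\text{ is consistent}\Bigr\}.
\end{equation}
\end{defn}

If $U$ is a bounded random admissible signal, then $(\E U,\E UU^T)$ is consistent, as is seen by splitting the expectation according to $W\cap\supp U$. The following lemma is a local converse.

\begin{lem}\label{lem:factor}
Let $(u,X)$ be consistent and let $W$ be a window. There are finitely many scalars $s_j$ and vectors $u^j\in\R^N$, each admissible on $W$, such that
\[
\sum_j s_j^2=1,\qquad \sum_j s_ju^j=u,\qquad \sum_j u^j(u^j)^T=X .
\]
\begin{proof}
Write $Z=FF^T$. Factoring each $Z_{W,T}$, write also $Z[W]=YY^T$, where each column of $Y$ is supported on the leading index and an admissible set. Pad $F$ and $Y$ with zero columns to a common width. The rows of $Y$ and the corresponding rows of $F$ have the same Gram matrix. Hence, for some orthogonal matrix $O$, those rows of $FO$ equal $Y$. Take $(s_j,u^j)$ to be the columns of $FO$.
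\end{proof}
\end{lem}

\begin{prop}\label{prop:basic}
The penalty has the following properties.
\begin{enumerate}[(a)]
\item $0\le Q<\infty$, and $Q$ vanishes on admissible signals. The cost $D$ is convex for all $H$ and $y$.
\item Let $H=I$, and let $\M$ allow at most one non-zero in each group $G$ of a partition into intervals of length at most $L$. Then $Q(u)=\sum_G\sum_{i,j\in G,\,i<j}|u_iu_j|$.
\item Given the admissible subsets of the windows, $R\ge2L$ and $0<\epsilon<1$, one can compute $\xh$ such that $D(\xh)\le D(x)+\epsilon$ for every admissible $x$ with $\|x\|_2^2\le R$. The time is polynomial in $N$, $2^L$, $\log(R/\epsilon)$ and the bit length of $H$ and $y$.
\end{enumerate}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}
\end{prop}

\subsection{Local Test Vectors}

We will compare two signals through short linear functionals that almost factor through $H$. They are obtained by spending a little bandwidth on multipliers, a standard device in interpolation theory \cite{OU}. The point of part (b) below is that each extra point costs only a constant factor, wherever it lies.

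\begin{lem}\label{lem:interp}
Let $0<\beta\le1/4$, and let $T,E\subset\Z$ be finite.
\begin{enumerate}[(a)]
\item For each integer $a\notin E$, there is a real trigonometric polynomial $m$, with frequencies in $[-\beta,\beta]$, such that $m(a)=1$, $m=0$ on $E$, and $|m|\le(2/\beta)^{|E|}$.
\item $A_{\Omega_{2\beta}}(T\cup E)\le(|T|+1)\,(2/\beta)^{|E|+1}A_\Omega(T)$.
\item For each integer $r\ge4/\beta$, there is $\phi_r\in\PW([-\beta,\beta])$ with $\phi_r(0)=1$, $|\phi_r|\le1$, and $|\phi_r(t)|\le e^{-\beta r}(r/t)^4$ for $|t|\ge r$.
\end{enumerate}
\begin{proof}
See Appendix~\ref{app:interp}.
\end{proof}
\end{lem}

For the rest of this section, fix a band $\Omega$, numbers $0<\beta\le1/4$ and $B>0$, and integers $r_0\le r_1$. We take $L=4r_1+1$, and we require $r_0$ to exceed a sufficiently large constant that depends only on $\beta$ and $B$. Our assumptions are as follows.
\begin{enumerate}[({A}1)]
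\item $\|Hu\|_2\ge\|\Pi u\|_2$ for all $u$, where $\Pi=\Pi_{\Omega_{3\beta}}$.
\item For each integer $r\in[r_0,r_1]$, every admissible $T$ contained in $4r+1$ consecutive indices has $A_\Omega(T)\le e^{\beta r/10}$.
\item The signal $x$ has a fixed admissible support $S$. The amplitudes $x_i$, $i\in S$, are independent, have densities bounded by $B$, and satisfy $\E|x_i|\le B$.
\end{enumerate}
Notice that (A2) concerns one support at a time, and only limits the noise gain when the support is known. Nothing is assumed about the union of two supports, so distinct admissible signals may well produce the same data.

Now fix an index $i$ and an integer scale $r\in[r_0,r_1]$, and set
\[
V=[i-r,i+r],\qquad V'=[i-2r,i+2r],\qquad \theta=e^{\beta r/10},\qquad K=\Bigl\lfloor\frac{\log\theta}{\log(2/\beta)}\Bigr\rfloor .
\]
For $z\in\R^N$, define
\begin{equation}
\sigma(z)=\sum_{t\in\Z}\kappa_{t-i}^2\bigl(|(\Pi z)_t|+e^{-\beta r}|z_t|\bigr).
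\end{equation}

\begin{lem}\label{lem:test}
Let $T\subset V'$ be admissible, let $E\subset V$ with $|E|\le K$, and let $a\in V$. There is a vector $\psi=\psi_{T,E,a}$, supported in $[a-r,a+r]$, such that $\psi(a)=1$, $\psi=0$ on $(T\cup E)\setminus\{a\}$, $\|\psi\|_1\le\theta^3$, and
\begin{equation}\label{eqn:test}
|\langle\psi,z\rangle|\le\theta^3\sigma(z)\qquad\text{for all }z\in\R^N .
\end{equation}
\begin{proof}
Apply Lemma~\ref{lem:interp}(b) to $T$ and $E\cup\{a\}$. By (A2), we obtain $f\in\PW(\Omega_{2\beta})$ with the required values and
\[
\|f\|_\infty\le\|f\|_2\le(4r+2)(2/\beta)^2\theta^2\le(3r)^{-4}\theta^3,
\]
where the last step uses that $r_0$ is large. Let $g(t)=f(t)\phi_r(t-a)$, which lies in $\PW(\Omega_{3\beta})$. Since $1+|t-i|\le3\max(r,|t-a|)$, we have $|g(t)|\le\theta^3\kappa_{t-i}^2$ for all $t$, with an additional factor $e^{-\beta r}$ for $|t-a|>r$. Let $\psi$ be the restriction of $g$ to $[a-r,a+r]$. Then $\|\psi\|_1\le(2r+1)\|f\|_\infty\le\theta^3$. By \eqref{eqn:inband},
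\[
\langle\psi,z\rangle=\sum_{t\in\Z}g(t)(\Pi z)_t-\sum_{|t-a|>r}g(t)z_t,
\]
which gives \eqref{eqn:test}.
\end{proof}
\end{lem}

\subsection{Growth of the Cost Around a Typical Signal}

We choose the test vectors once and for all, independently of the amplitudes. The next step is a small-ball estimate in the spirit of smoothed analysis \cite{ST}.

\begin{defn}
The scale $r$ is \emph{good at $i$} if both of the following hold.
\begin{enumerate}[({G}1)]
\item At most $K$ indices $t\in V$ have $|x_t|>\theta$.
\item For every admissible $T\subset V'$ and every $E\subset(S\cap V)\setminus T$ with $|E|=K$, some $a\in E$ satisfies $|\langle\psi_{T,E,a},x\rangle|>1/\theta$.
\end{enumerate}
\end{defn}

\begin{prop}\label{prop:local}
The scale $r$ is good at $i$ with probability at least $1-e^{-c_0r^2}$, where $c_0>0$ depends only on $\beta$ and $B$. If it is good, then for every $u$ that is admissible on $V'$, the error $z=u-x$ satisfies
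\begin{equation}\label{eqn:local}
z_i^2\le\frac16\sum_{t\in\Z}\kappa_{t-i}^2\bigl(e^{2\beta r}(\Pi z)_t^2+z_t^2\bigr).
\end{equation}
\begin{proof}
By Markov's inequality and independence, (G1) fails with probability at most $2^{2r+1}(B/\theta)^K$. For (G2), fix $T$ and $E$, and condition on the amplitudes outside $E$. For each $a\in E$, the number $\langle\psi_{T,E,a},x\rangle$ is then $x_a$ plus a constant. All $K$ of these numbers lie in $[-1/\theta,1/\theta]$ with probability at most $(2B/\theta)^K$. There are at most $2^{6r+2}$ pairs $(T,E)$. Since both $K$ and $\log\theta$ grow linearly in $r$, the total failure probability is at most $2^{6r+3}(2B/\theta)^K\le e^{-c_0r^2}$.

Suppose now that $r$ is good. Let $T=V'\cap\supp u$, and let $F=(S\cap V)\setminus T$ be the set of missed spikes. We claim that
\begin{equation}\label{eqn:claim}
|z_i|\le2\theta^8\sigma(z).
\end{equation}

\emph{Case 1: $|F|\le K$.} The vector $\psi_{T,F,i}$ is supported in $V$, and $z$ vanishes on $V\setminus(T\cup F)$. Hence $\langle\psi_{T,F,i},z\rangle=z_i$, and \eqref{eqn:claim} follows from \eqref{eqn:test}.

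\emph{Case 2: $|F|>K$.} Pick $E\subset F$ of size $K$, and take $a$ from (G2). The vector $\psi_{T,E,a}$ is supported in $V'$ and vanishes on all of $T$, because $a\notin T$. It is therefore orthogonal to $u$, and \eqref{eqn:test} gives
\begin{equation}\label{eqn:floor}
1<\theta^4\sigma(z).
\end{equation}
Let $E'$ be the set of indices counted in (G1), and let $\psi=\psi_{T,E',i}$. Wherever $t\ne i$ and $\psi(t)\neq0$, we have $u_t=0$ and $|x_t|\le\theta$. Thus
\[
|z_i|\le|\langle\psi,z\rangle|+\theta\|\psi\|_1\le\theta^3\sigma(z)+\theta^4 .
\]
Together with \eqref{eqn:floor}, this proves \eqref{eqn:claim}.

Finally, square \eqref{eqn:claim}, and use $e^{\beta r}=\theta^{10}$ and the Cauchy--Schwarz inequality. This gives \eqref{eqn:local} with $24\theta^{-4}$ in place of $1/6$, and $24\theta^{-4}\le1/6$ for large $r_0$.
\end{proof}
\end{prop}

Let $\rho_i$ be the smallest scale in $[r_0,r_1]$ that is good at $i$, with $\rho_i=r_1$ if there is none. Extend $\rho$ periodically, and define the weights
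\begin{equation}\label{eqn:v}
v_i=\max_{t\in\Z}\ \kappa_{t-i}\,e^{2\beta\rho_t}\ \le\ e^{2\beta r_1}.
\end{equation}

\begin{thm}\label{thm:growth}
Assume (A1)--(A3). With probability at least $1-Ne^{-c_0r_1^2}$,
\begin{equation}\label{eqn:growth}
\sum_{i=1}^N\frac{(u_i-x_i)^2}{v_i}\le\|H(u-x)\|_2^2+2Q(u)\qquad\text{for all }u\in\R^N .
\end{equation}
On this event, $D$ has a minimizer for every noise vector $w$, and $D(\xh)\le D(x)+\epsilon$ implies
\begin{equation}\label{eqn:error}
\sum_{i=1}^N\frac{(\xh_i-x_i)^2}{v_i}\le4\|w\|_2^2+4\epsilon .
\end{equation}
In particular, $x$ is the unique minimizer if $w=0$.
\begin{proof}
With the stated probability, every index has a good scale. Let $(u,X)$ be consistent, and put
\[
M=(X-uu^T)+(u-x)(u-x)^T\succeq0 .
\]
Fix $i$, and apply Lemma~\ref{lem:factor} to the window centered at $i$. The vectors $z^j=u^j-s_jx$ satisfy $\sum_jz^j(z^j)^T=M$. Each of them obeys \eqref{eqn:local} with $r=\rho_i$. Indeed, for $s\neq0$, the vector $u^j-sx$ is a multiple of $u^j/s-x$, and the case $s=0$ follows by continuity. Summing over $j$, we obtain
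\[
M_{ii}\le\frac16\sum_{t\in\Z}\kappa_{t-i}^2\bigl(e^{2\beta\rho_i}(\Pi M\Pi)_{tt}+M_{tt}\bigr).
\]
The factorization depends on $i$, but $M$ does not, so these inequalities can be added. From \eqref{eqn:v}, we have $v_i\ge e^{2\beta\rho_i}$ and $v_i\ge\kappa_{t-i}v_t$. Dividing by $v_i$, summing over one period and using $\sum_t\kappa_t<3$, we find
\[
\sum_{i=1}^N\frac{M_{ii}}{v_i}\le\frac12\tr(\Pi M\Pi)+\frac12\sum_{t=1}^N\frac{M_{tt}}{v_t}.
\]
Hence, by (A1),
\[
\sum_{i=1}^N\frac{M_{ii}}{v_i}\le\tr(HMH^T)=\|H(u-x)\|_2^2+\tr\bigl(H(X-uu^T)H^T\bigr).
\]
Since $M_{ii}\ge(u_i-x_i)^2$, taking the infimum over $X$ proves \eqref{eqn:growth}.

The right side of \eqref{eqn:growth} is at most $4D(u)+2\|w\|_2^2$. Thus the finite convex function $D$ is coercive and has a minimizer. As $D(x)=\|w\|_2^2/2$, we also obtain \eqref{eqn:error}.
\end{proof}
\end{thm}

We remark that the $\ell_1$ term in \eqref{eqn:swag} is not needed. If it is retained, a minimizer of $D+\lambda\|\cdot\|_1$ satisfies \eqref{eqn:error} with $\epsilon=\lambda\|x\|_1$. Below we state the results for exact minimizers. By \eqref{eqn:error}, they hold for the output of Prop.~\ref{prop:basic}(c) with $\|w\|_2^2+\epsilon$ in place of $\|w\|_2^2$.

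\section{Application I: Deconvolution of Random Spike Trains}\label{sec:random}

Let $\hat h$ be a piecewise continuous frequency response with $\hat h(-\omega)=\overline{\hat h(\omega)}$. We assume that its pass-band $\{\hat h\neq0\}$ is a finite union of intervals, of total length $\delta$. The operator $H$ multiplies the DFT coefficient at frequency $j/N$ by $\hat h(j/N)$.

Let $(\xi_t)_{t\in\Z}$ be a stationary, irreducible and aperiodic Markov chain with finitely many states, some of which are marked. Let $\Lambda$ be the set of times at which the state is marked, and let $p=\Prob(0\in\Lambda)$. The signal has support $S=\Lambda\cap[1,N]$. Given $S$, its amplitudes are distributed as in (A3). This covers the Bernoulli--Gaussian model, as well as the reflectivity process with a dead time used in the experiments of \cite{BB}.

\subsection{A Sharp Threshold}

For a general pass-band, low density alone does not make a support well conditioned. We therefore let the filter determine the model, by admitting the supports whose noise gain is moderate in every window. The next proposition shows that this includes the true support.

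\begin{prop}\label{prop:support}
Let $\Gamma$ be a band with $|\Gamma|>p$, and let $0<\beta\le1/4$ and $\alpha>0$. There is $c>0$ such that, for all large $L$, all $N\ge2L$ and every window $W$,
\[
\Prob\bigl(A_{\Gamma_{3\beta}}(S\cap W)>e^{\alpha L}\bigr)\le e^{-cL}.
\]
\begin{proof}
See Appendix~\ref{app:support}.
\end{proof}
\end{prop}

\begin{thm}\label{thm:main}
Fix the filter, the chain and $B$.
\begin{enumerate}[(a)]
\item Suppose $p<\delta$. There is a constant $C$ and, for each large $N$, a model computable in polynomial time, with $L\le C\log N$, such that the following holds with probability at least $1-1/N$. For every $w$, every minimizer $\xh$ of the convex cost $D$ satisfies
\[
\|\xh-x\|_2\le N^C\|w\|_2 .
\]
The semidefinite program \eqref{eqn:sdp} has size polynomial in $N$.
\item Suppose $p>\delta$. For any measurable estimator, the probability of recovering $x$ exactly from $Hx$ tends to zero, even if $S$ is revealed.
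\end{enumerate}
\begin{proof}
(a) Remove from the pass-band small symmetric neighborhoods of its endpoints and of the discontinuities of $\hat h$. This gives a band $\Gamma$, made of intervals with rational endpoints, and a rational $0<\beta\le1/4$, such that $|\Gamma|>p$ and $|\hat h|$ is bounded away from zero on $\Gamma_{6\beta}$. Scaling $H$ and $y$ by a constant does not change the minimizers. We may therefore assume (A1) with $\Omega=\Gamma_{3\beta}$.

Take $r_0=r_1=r=\lceil C_1\log N\rceil$ and
\begin{equation}\label{eqn:model}
\M=\bigl\{T: A_\Omega(T\cap W)\le e^{\beta r/10}\text{ for every window }W\bigr\}.
\end{equation}
For large $N$, this is a model, and it satisfies (A2). Apply Prop.~\ref{prop:support} with $\alpha=\beta/100$, and choose $C_1$ large. With probability at least $1-1/(2N)$, we then have $A_\Omega(S\cap W)\le e^{\beta r/20}$ in all $N$ windows, so $S\in\M$. Given such an $S$, Thm.~\ref{thm:growth} yields $\|\xh-x\|_2\le2e^{\beta r}\|w\|_2$, except with probability $Ne^{-c_0r^2}\le1/(2N)$.

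Both $e^{\beta r}$ and $2^L$ are polynomial in $N$. Listing the admissible subsets of a window requires $2^L$ Gram matrices of order at most $L$. Finite precision suffices, because of the gap between $e^{\beta r/20}$ and $e^{\beta r/10}$: we use an intermediate threshold, and keep a set if it and all its subsets pass.

(b) We have $\rank H=(\delta+o(1))N$, and $|S|/N\to p$ in probability. So, with probability tending to one, $S$ supports a non-zero null vector of $H$. Each line in $\R^S$ parallel to this vector contains at most one correctly recovered signal. By Fubini's theorem, the correctly recovered signals have Lebesgue measure zero in $\R^S$.
\end{proof}
\end{thm}

The penalty does not use the amplitude distribution. Also, with probability $1-O(1/N)$, all non-zeros exceed $N^{-2}$ in magnitude. For $\|w\|_2\le N^{-C-3}$, thresholding $\xh$ at $N^{-2}/2$ then returns the exact support.

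For Bernoulli supports and shift-invariant models, the order $\log N$ of the window cannot be reduced. With high probability, the support contains a run of length $c\log N$. If a shorter window admits this run, it admits every pattern, and $Q$ is identically zero.

\subsection{Comparison with the $\ell_1$ Norm and the GMC Penalty}

In the same setting, the threshold of the standard convex formulation is zero.

\begin{prop}\label{prop:l1}
Let $\delta<1$, and let $x$ be Bernoulli--Gaussian with any density $p>0$. With probability tending to one, $x$ does not minimize $\|u\|_1$ subject to $Hu=Hx$.
\begin{proof}
Take $[\omega_1-\beta,\omega_1+\beta]$ in the interior of the stop-band, fix $r\ge4/\beta$, and let $g(t)=\phi_r(t)\cos(2\pi\omega_1t)$. The periodization $\tilde g$ of $g$ satisfies $H\tilde g=0$. Choose $R$ with $\sum_{|t|>R}|g(t)|<1=g(0)$. With probability tending to one, some $2R+1$ consecutive samples of $x$ are non-zero and match the signs of $g(-R),\ldots,g(R)$, where zero counts as positive. After a shift, the derivative of the $\ell_1$ norm at $x$ in the direction $-\tilde g$ is at most
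\[
-\sum_{|t|\le R}|g(t)|+\sum_{|t|>R}|g(t)|<0. \qedhere
\]
\end{proof}
\end{prop}

Under its convexity condition, the GMC penalty is $\|u\|_1$ minus a function of $Hu$ \cite{Sel}. Prop.~\ref{prop:l1} therefore applies to it as well.

\section{Application II: Deconvolution with Sparsity Within Groups}\label{sec:groups}

We now return to the signals that motivated \eqref{eqn:swag}. Let $N$ be a multiple of $n$, split the indices into consecutive groups of size $n$, and let $\M$ allow at most $k$ non-zeros per group. Any number of groups may be empty. The support is no longer random.

\subsection{Recovery with Shorter Windows}

We use a theorem of Kahane \cite{Kah} (see also \cite{OU}). If $T\subset\Z$ satisfies $\lim_{R\to\infty}\sup_s|T\cap[s,s+R]|/R<\delta$, then there is $A_0$ such that
\begin{equation}\label{eqn:kahane}
\int_I\Bigl|\sum_{t\in T}a_te^{2\pi\mathrm{i}\omega t}\Bigr|^2d\omega\ \ge\ A_0^{-2}\sum_{t\in T}|a_t|^2
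\end{equation}
for every interval $I$ of length $\delta$ and every finitely supported sequence $a$.

\begin{thm}\label{thm:groups}
Suppose $\|Hu\|_2\ge\|\Pi_\Gamma u\|_2$ for all $u$, where the band $\Gamma$ contains an interval of length $\delta>k/n$. Fix $1\le q<2$. There are a constant $C$, depending only on $k,n,\delta,B,q$, and a window length $L\le C\sqrt{\log N}$ with the following property. For large $N$ and any $x$ as in (A3), with probability at least $1-CL/N$, for every $w$, every minimizer of $D$ satisfies
\begin{subequations}
\begin{align}
\|\xh-x\|_2&\le e^{C\sqrt{\log N}}\,\|w\|_2,\label{eqn:l2}\\
\Bigl(\frac1N\sum_i|\xh_i-x_i|^q\Bigr)^{1/q}&\le C\,\Bigl(\frac1N\sum_iw_i^2\Bigr)^{1/2}.\label{eqn:lq}
\end{align}
\end{subequations}
\begin{proof}
Choose $\beta>0$ with $\delta-6\beta>k/n$. Shorten the given interval by $3\beta$ at each end, and let $\Omega$ be its union with its mirror image. Then (A1) holds. Concatenate all finite admissible patterns, respecting the group boundaries, into a single subset of $\Z$. This set has at most $k$ points per group. Applying \eqref{eqn:kahane} to it, with the shortened interval, gives $A_\Omega(T)\le A_0$ for every admissible subset $T$ of a window. Thus (A2) holds with $r_0$ independent of $N$.

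Take $r_1=\lceil(2\log N/c_0)^{1/2}\rceil$. Then \eqref{eqn:error} holds with probability at least $1-1/N$, and it implies \eqref{eqn:l2}.

For \eqref{eqn:lq}, let $s=q/(2-q)\ge1$ and $Y_t=e^{2s\beta\rho_t}$. By \eqref{eqn:v}, $\sum_{i=1}^Nv_i^s\le3\sum_{t=1}^NY_t$. By Prop.~\ref{prop:local}, $\Prob(\rho_t>r)\le e^{-c_0r^2}$ for all integers $r\ge r_0$, so $\E Y_t^2$ is bounded independently of $N$. Further, $Y_t$ depends only on the amplitudes within distance $2r_1$ of $t$. Hence $\sum_tY_t$ has mean $O(N)$ and variance $O(NL)$. By Chebyshev's inequality, $\sum_iv_i^s=O(N)$ with probability $1-O(L/N)$. The claim now follows from \eqref{eqn:error} and H\"older's inequality,
\[
\sum_i|\xh_i-x_i|^q\le\Bigl(\sum_i\frac{(\xh_i-x_i)^2}{v_i}\Bigr)^{q/2}\Bigl(\sum_iv_i^s\Bigr)^{1-q/2}.\qedhere
\]
\end{proof}
\end{thm}

Here the program has one matrix of order $N+1$ and $N^{1+o(1)}$ matrices of order $O(\sqrt{\log N})$. The degree of the polynomial running time therefore does not depend on the gap $\delta-k/n$. For $k=1$, the theorem covers spikes that are at least $n$ samples apart, provided that $n>1/\delta=0.5/f_c$.

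\subsection{Optimality of the Noise Amplification}

For an ideal low-pass filter with $\delta<k/n$, the argument for Thm.~\ref{thm:main}(b) rules out recovery when all groups are full. The next result shows that the growth in \eqref{eqn:l2} is also unavoidable. In particular, \eqref{eqn:lq} cannot be extended to $q=2$.

\begin{prop}\label{prop:lower}
Let $H=\Pi_{[-\delta/2,\delta/2]}$ with $\delta<\min(2k/n,1)$. Independently in each group, choose $k$ positions uniformly, and give them independent amplitudes uniform on $[-1,1]$. There is $c>0$ such that, for any estimators $\Phi_N$, the probability of the event
\begin{equation}\label{eqn:success}
\|\Phi_N(Hx+w)-x\|_2\le e^{c\sqrt{\log N}}\,\|w\|_2\qquad\text{for all }w
\end{equation}
tends to zero as $N\to\infty$.
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}
\end{prop}

\section{Conclusion}\label{sec:conc}

We interpreted the products in the penalty of \cite{BB} as a minimal variance, and measured that variance after the filter. The resulting deconvolution cost is convex, can be minimized in polynomial time, and recovers random spike trains at every density below the measure of the pass-band. Thus neither convexity nor efficient computation lowers the threshold for exact recovery.

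The results are asymptotic. Our proofs need windows of order at least $\beta^{-2}\log(1/\beta)$, and the exponent in Thm.~\ref{thm:main} depends on the filter and the chain, so we do not claim a practical algorithm near the threshold. We have not treated the critical case $p=\delta$, spikes off the grid, or images. For images, the number of supports in a window is no longer negligible in the union bound of Prop.~\ref{prop:local}, and a further idea seems necessary.

\appendices

\section{Proof of Prop.~\ref{prop:basic}}\label{app:basic}

(a) Since $Z\succeq0$, we have $X\succeq uu^T$, and so $Q\ge0$. For admissible $u$, the pair $(u,uu^T)$ is consistent, and so $Q(u)=0$. For arbitrary $u$, keep one uniformly chosen sample, multiply it by $N$, and set the others to zero. This is a random admissible signal with mean $u$, so $Q(u)<\infty$. Finally,
\begin{equation}\label{eqn:linear}
D(u)=\inf\Bigl\{\frac12\|y\|_2^2-\langle y,Hu\rangle+\frac12\tr(HXH^T):(u,X)\text{ is consistent}\Bigr\}.
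\end{equation}
A partial infimum of an affine function over a convex set is convex.

(b) Write $u_G$ for the restriction of $u$ to a group, and apply Lemma~\ref{lem:factor} to a window containing $G$. Each $u^j_G$ has at most one non-zero. Therefore,
\[
\|u_G\|_1\le\sum_j|s_j|\,\|u^j_G\|_2\le\Bigl(\sum_{i\in G}X_{ii}\Bigr)^{1/2},
\]
and $\tr X\ge\sum_G\|u_G\|_1^2$. To attain equality, choose in each non-zero group an index $i$ with probability $|u_i|/\|u_G\|_1$, and place there the value $\|u_G\|_1u_i/|u_i|$. Thus $Q(u)=\frac12\sum_G(\|u_G\|_1^2-\|u_G\|_2^2)$, as claimed.

(c) Minimize the affine function in \eqref{eqn:linear} over $Z$ and the $J\le N2^L$ blocks $Z_{W,T}$, with their prescribed zero rows and columns deleted. Add the constraint $\tr X\le R$, which bounds all the variables. To find a strictly feasible point, pick a pair $(W,T)$ uniformly, and let $U$ have independent random signs on $T$ and zeros elsewhere. The resulting $Z$ and all its blocks are diagonal, with diagonal entries at least $1/J$, and $\tr X\le L$. So the feasible set contains an explicit ball, of radius inverse polynomial in $J$ and $N$, within the affine space defined by \eqref{eqn:sdp}. The ellipsoid method \cite{GLS} then finds a feasible $\epsilon$-optimal point in the stated time. Since $(x,xx^T)$ is feasible with value $D(x)$, the claim follows from \eqref{eqn:linear}.

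\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}

(a) We may take $a=0$ and $b=|E|\ge1$. For $j\in E$, let $\omega_j=\min(\beta/b,\,1/(4|j|))$, and set
\[
m(t)=\prod_{j\in E}\frac{\sin(2\pi\omega_j(j-t))}{\sin(2\pi\omega_jj)}.
\]
The frequencies of $m$ lie in $[-\beta,\beta]$, and $m$ takes the required values. Each denominator has magnitude at least $4\omega_j|j|=\min(4\beta|j|/b,1)$. If we order $E$ by magnitude, its $s$th element has $|j|\ge s/2$, so its denominator is at least $2\beta s/b$ in magnitude. Hence $|m|\le b^b/(b!\,(2\beta)^b)\le(e/(2\beta))^b\le(2/\beta)^b$.

(b) Write $A=A_\Omega(T)$. For $j\in T$, let $f_j\in\PW(\Omega)$ equal one at $j$, vanish on the rest of $T$, and have norm at most $A$. Fix $a\in T\cup E$ (the claim is trivial if this set is empty). If $a\in T$, let $g=f_a$. Otherwise, let $g_0=\chi_a/|\Omega|$, so that $g_0(a)=1$, $|g_0|\le1$ and $\|g_0\|_2=|\Omega|^{-1/2}\le A$. Take $m_j$ from (a) with $m_j(j)=1$ and $m_j(a)=0$, and let
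\[
g=g_0-\sum_{j\in T}g_0(j)\,m_j\,f_j .
\]
In both cases, $g\in\PW(\Omega_\beta)$, $g(a)=1$, $g=0$ on $T\setminus\{a\}$, and $\|g\|_2\le(|T|+1)(2/\beta)A$. It remains to multiply $g$ by the polynomial from (a) for the set $E\setminus\{a\}$.

(c) Let $s=\lceil\beta r\rceil$, so that $4\le s\le2\beta r$, and take
\[
\phi_r(t)=\Bigl(\frac{\sin(2\pi\beta t/s)}{2\pi\beta t/s}\Bigr)^{s}.
\]
Each factor has spectrum in $[-\beta/s,\beta/s]$. For $|t|\ge r$, we have $|\phi_r(t)|\le(r/(\pi|t|))^s\le e^{-\beta r}(r/t)^4$.

\section{Proof of Prop.~\ref{prop:support}}\label{app:support}

We combine a trace estimate of Landau's type \cite{Lan} with a zero--one law. A similar pairing of a dimension count with a sharp transition is used for erasure channels in \cite{Kud}. The last step is the maximal volume argument behind rank-revealing factorizations \cite{GE}.

\emph{Step 1: $d_{\Gamma_\beta}(0,\Lambda\setminus\{0\})>0$ almost surely.}
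Let $I$ be a finite interval, let $T=\Lambda\cap I$, and let $\{g_j\}$ be an orthonormal basis for the span of $\{\chi_t\}_{t\in T}$ in $\PW(\Gamma)$. Then
\[
\sum_{t\in I}d_\Gamma(t,T)^2=|\Gamma|\,|I|-\sum_j\sum_{t\in I}g_j(t)^2\ge|\Gamma|\,|I|-|T| .
\]
Each term on the left is at most one. For all but $2R$ indices $t$, it is also at most $d_\Gamma(t,\Lambda\cap[t-R,t+R])^2$. Take expectations, divide by $|I|$, let $|I|\to\infty$, and then let $R\to\infty$. By stationarity and bounded convergence,
\[
\E\,d_\Gamma(0,\Lambda)^2\ge|\Gamma|-p>0 .
\]
Consequently, the event
\[
\mathcal{E}=\bigl\{d_\Gamma(0,\Lambda\setminus[-R,R])>0\text{ for all large }R\bigr\}
\]
has positive probability. For each $R$, it is determined by $(\xi_t)_{|t|\ge R}$. Given these states, the law of a fixed finite segment of the chain depends only on $\xi_{-R}$ and $\xi_R$. As $R\to\infty$, it converges uniformly to the unconditional law, because the transition probabilities converge to the stationary ones. So $\mathcal{E}$ is independent of every finite segment, and has probability one.

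On $\mathcal{E}$, some $f\in\PW(\Gamma)$ has $f(0)=1$ and vanishes at all but finitely many points of $\Lambda$. Multiplying by a polynomial from Lemma~\ref{lem:interp}(a) makes it vanish at the remaining points other than $0$. This proves the claim.

\emph{Step 2: few eigenvalues are small.}
From now on, $\chi_t$ and $d$ refer to the band $\Gamma_\beta$. Fix $\eta>0$ with $3\eta\log(2/\beta)=\alpha/2$. Let $G_T$ be the Gram matrix of $\{\chi_t\}_{t\in T}$, and let $\nu(T)$ be the number of its eigenvalues below a level $\tau>0$. Since
\[
\frac{1}{[(G_T+\tau I)^{-1}]_{jj}}=\min_{a:\,a_j=1}\langle a,(G_T+\tau I)a\rangle\ge\tau+d(j,T\setminus\{j\})^2,
\]
we have, for finite $T\subset\Lambda$,
\[
\nu(T)\le2\tau\tr(G_T+\tau I)^{-1}\le\sum_{j\in T}\frac{2\tau}{\tau+d(j,\Lambda\setminus\{j\})^2}.
\]
By Step 1 and dominated convergence, we can fix $\tau$ so that $\E\,\nu(\Lambda\cap[1,L])\le\eta L$ for all $L$.

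By eigenvalue interlacing, adding a point to $T$ increases $\nu(T)$ by zero or one. We now use McDiarmid's inequality for Markov chains \cite[Cor.~2.11]{Pau}. If a function of $L$ consecutive states changes by at most one when a single state is changed, it deviates from its mean by $s$ or more with probability at most $2e^{-c_1s^2/L}$, where $c_1>0$ depends only on the chain. Therefore,
\[
\Prob\bigl(\nu(\Lambda\cap[1,L])>2\eta L\bigr)\le2e^{-c_1\eta^2L}.
\]

This covers the windows that do not wrap from $N$ to $1$. For the others, choose $b$ so that all $(b+1)$-step transition probabilities are positive, and discard the indices $1,\ldots,b$. This lowers $\nu$ by at most $b$. The joint law of the two remaining pieces is at most a constant times the product of their marginals. That product is in turn at most a constant times the law of two such pieces of the stationary chain with $b$ samples between them. Both constants depend only on the chain. Hence, for large $L$, every window satisfies $\nu(S\cap W)\le3\eta L$ with probability at least $1-e^{-cL}$.

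\emph{Step 3: bounding the noise gain.}
Let $T=S\cap W$ satisfy $\nu(T)\le3\eta L$, and let $s=|T|-\nu(T)$. Among the subsets of $T$ of size $s$, choose $T'$ with the largest Gram determinant, which is positive. For $a\in T'$, exchanging $a$ for another point of $T$ cannot increase the determinant. Thus $t=a$ maximizes $d(t,T'\setminus\{a\})$ over $t\in T$, and
\[
L\,d(a,T'\setminus\{a\})^2\ge\sum_{t\in T}d(t,T'\setminus\{a\})^2\ge\tau .
\]
The last inequality holds because the squared distances to a subspace of dimension $s-1$ add up to at least the $s$th largest eigenvalue of $G_T$. So $A_{\Gamma_\beta}(T')\le\sqrt{L/\tau}$. For large $L$, this also holds if $T'$ is empty. Applying Lemma~\ref{lem:interp}(b) to $T'$ and $T\setminus T'$, we conclude that, for large $L$,
\[
A_{\Gamma_{3\beta}}(T)\le(L+1)(2/\beta)^{3\eta L+1}\sqrt{L/\tau}\le e^{\alpha L}.
\]

\section{Proof of Prop.~\ref{prop:lower}}\label{app:lower}

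We first construct two short patterns that $H$ barely distinguishes. Choose $0<\beta\le1/4$ with $\delta+2\beta<\min(2k/n,1)$. Consider real sequences of period $n'$, a multiple of $n$, that are supported on the first $k$ and the last $k$ positions of each group. They form a space of dimension $\min(2k/n,1)\,n'$. Having no frequency in $[-\delta/2-\beta,\delta/2+\beta]$ imposes at most $(\delta+2\beta)n'+1$ real conditions. For large $n'$, there is thus such a sequence $g\neq0$. Scale it so that $\max|g|=|g(t_0)|=1/2$.

Let $r=\lfloor\frac12\sqrt{\log N}\rfloor$ and $\tau=e^{-\beta r}$. The Fourier transform of $g(t)\phi_r(t-t_0)$ vanishes on $[-\delta/2,\delta/2]$, so $H$ annihilates its periodization. Let $z$ be its restriction to $|t-t_0|\le r$. The discarded part has $\ell_1$ norm at most $r\tau$. Hence
\[
\|z\|_\infty=\frac12,\qquad\|Hz\|_2\le r\tau .
\]
The vector $z$ lies in a block of $b\le2r+2n$ samples made of whole groups. Write $z=a^0-a^1$, where $a^0$ uses only the first $k$ positions of each group, $a^1$ uses only the last $k$, and both are bounded by $1/2$.

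Cut the signal into $\lfloor N/b\rfloor$ blocks of this length, ignoring the remainder. Say that a block has type $0$ if the first $k$ positions are chosen in each of its groups, and the amplitudes deviate from those of $a^0$ by at most $\tau$. Define type $1$ likewise, with the last $k$ positions and $a^1$. For large $N$, the two types are exclusive and have the same probability, which is at least $(\tau/2)^b\ge N^{-1/2}$. So, for any fixed $J$, at least $J$ blocks have a type with probability tending to one.

On this event, we may switch the types of any of the first $J$ such blocks, keeping the ordered list of deviations in each. These operations preserve the distribution of $x$, and they partition the event into orbits of $2^J$ signals. For large $N$, distinct members $x,x'$ of an orbit satisfy
\[
\|x-x'\|_2\ge\frac12-2\tau\ge\frac14,\qquad\|H(x-x')\|_2\le J(r+2b)\tau .
\]
Suppose both satisfy \eqref{eqn:success}. Applying the estimator to $Hx'$, viewed as noiseless data for $x'$ and as noisy data for $x$, gives $\|x-x'\|_2\le e^{c\sqrt{\log N}}\|H(x-x')\|_2$. For $c=\beta/4$ and large $N$, this contradicts the bounds above. So at most one member of each orbit satisfies \eqref{eqn:success}, and the probability of \eqref{eqn:success} is at most $2^{-J}+o(1)$. Since $J$ is arbitrary, the claim follows.

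\end{document}
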